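# Learning Homology under Normal Gaussian Noise of Any Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi, Smale and Weinberger showed that the homology of a $d$-dimensional submanifold of $\mathbb R^D$ with reach $\tau$ can be learned from samples displaced by Gaussian noise in the normal directions, provided the standard deviation $\sigma$ is below a small multiple of $\tau/\sqrt{D-d}$. We remove this condition. The manifold and its homotopy type can be recovered for every $\sigma$, which need not be known. The ambient dimension enters the sample size only through a term proportional to $D\sigma^2/\tau^2$, and linear growth in $D$ is necessary. Since the noise depends on the unknown tangent spaces, deconvolution does not apply. Instead we use an analytic continuation that turns normal noise into tangential noise and thereby exposes the critical points of height functions.

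## 1 Introduction

High dimensional data are often modelled as noisy observations of a low dimensional manifold. The homology of the manifold then counts the clusters in the data and describes their shapes. Niyogi, Smale and Weinberger [14] studied a model in which a point is drawn from the manifold and moved by a Gaussian vector in its normal space. They recovered the homology by discarding samples with few neighbours, under the condition

$$\sqrt{8(D-d)}\,\sigma<\frac{\sqrt9-\sqrt8}{9}\,\tau .\tag{1}$$

Under (1), a typical sample lies in a thin tube around the manifold.

For an example of what happens without (1), take the uniform distribution on a plane circle and let $\sigma$ exceed the radius. The density of the data decreases with the distance from the centre. Its superlevel sets are discs, so no density threshold shows the hole. This raises two questions.

1. When the noise is large, does the distribution of the data still determine the manifold?
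2. If it does, can the homology be learned without a sample exponential in $D$?

We answer both affirmatively. The first question is already delicate, because a Gaussian mixture in which both mean and covariance vary need not determine its mixing measure (see [12]).

Later work has mostly treated noise that is small or is independent of the point it perturbs. Genovese et al. [10] consider normal noise of length less than the reach. For independent noise the data follow a convolution, and deconvolution applies [1, 4, 11]. In particular, Balakrishnan et al. [1] recover homology in this way when the noise law is known, and they explicitly set aside the model of [14]. For isotropic Gaussian noise, Fefferman, Ivanov, Lassas and Narayanan [7] allow $\sigma$ up to a small threshold independent of $D$, with a sample nearly linear in $D$. The closest result to ours is their later theorem [8]. It allows isotropic noise of any size, for $C^{2,1}$ manifolds that are touched at every point by an enclosing ball of fixed radius. The recent papers [6, 15] also concern isotropic noise. We know of no earlier result that identifies a general manifold in the model of [14] once $\sigma$ exceeds the reach.

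## 2 Problem Formulation and Results

### 2.1 The Model of the Noise

Let $M\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $d\ge1$ and not necessarily connected. Write $T_x$ and $N_x$ for its tangent and normal spaces and $P_x$ for the orthogonal projection onto $T_x$. The *reach* of $M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. Given a probability measure $\mu$ on $M$, the data are drawn independently from

$$\rho=\int_M\mathcal N\big(x,\ \sigma^2(I-Q_x)\big)\,d\mu(x).$$

The model of [14] is the case $Q_x=P_x$, which we call *normal noise*.

We need a larger family that is preserved by projections. For $K\ge2$, let $\mathcal C_D(K)$ consist of the models $(M,\mu,\sigma,Q)$ such that

1. $M$ lies in the closed ball $B_K(0)$ and has reach at least $1/K$;
2. $\mu\ge K^{-1}\mathrm{vol}$, where $\mathrm{vol}$ is the volume measure of $M$;
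3. $0\le\sigma\le K$, and $Q_x$ is a measurable field of symmetric matrices with $K^{-1}P_x\preceq Q_x\preceq P_x$.

Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line. **The notation $X\lesssim Y$ means $X\le K^CY$.**

### 2.2 Main theorem

**Theorem 2.1 (Main Theorem).** *Let $M$ have reach at least $\tau$, let $\mu\ge a\,\mathrm{vol}$ with $a>0$, and let the noise be normal with any $\sigma\ge0$. Let $0<\delta<1$ and*

$$K\ge\max\Big\{40,\ \frac\sigma\tau,\ \frac1{a\tau^d},\ \max_{x\in M}\frac{|x|}\tau\Big\}.$$

*(i) Suppose the algorithm of Section 3 is given $d,\tau,K$ and*

$$n\ \ge\ \exp\big(\exp(K^C)\big)\Big(1+\frac{D\sigma^2}{\tau^2}+\log\frac1\delta\Big)$$

*samples. With probability at least $1-\delta$ it returns a finite set within Hausdorff distance $2\tau/K$ of $M$, and a simplicial complex homotopy equivalent to $M$.*

*(ii) A variant achieves the same with $C'D^{K^C}\log(2/\delta)$ samples and real arithmetic operations, where $C'$ depends only on $d$ and $K$.*

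We add some remarks.

1. Every $M$, every density bounded below and every $\sigma$ satisfy the hypothesis for some $K$. No convexity, bound on third derivatives, or regularity of the density is required.

2. Under (1) we have $D\sigma^2/\tau^2\le d+1$, so the sample size in (i) is independent of $D$, as in [14]. In that range the bounds of [14] depend far better on the other parameters, and they need no bound on $|x|$.

3. Principal components, which reduce the dimension in [7, 8], can fail completely here. If $\mu$ is uniform on a round $d$-sphere of radius $\sigma\sqrt d$, the covariance of the data is exactly $\sigma^2I$.

The main theorem rests on a stability estimate that is independent of $D$ and holds in the larger family. Write $\hat\rho$ for the characteristic function of $\rho$.

**Theorem 2.2.** *There is $C=C(d)$ such that the following holds with $\kappa=\exp(-\exp(K^C))$. If two models in $\mathcal C_D(K)$ satisfy*

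$$|\hat\rho_1(\xi)-\hat\rho_2(\xi)|\le\kappa(1+|\xi|)\qquad\text{for all }\xi,\tag{2}$$

*then $M_1$ and $M_2$ are within Hausdorff distance $1/K$.*

Letting $K\to\infty$ shows that $\rho$ determines $M$. The next result limits how far the sample size can be reduced.

**Theorem 2.3.** *Let $D\ge d+2$, $K\ge K_0(d)$ and $0<\sigma\le K\tau$. Suppose a procedure finds the number of components of $M$ from $n$ samples, with probability at least $3/4$, for every distribution in Theorem 2.1 with these $\tau,K,\sigma$. Then*

$$n\ge\tfrac12(D-d-1)\,\sigma^4/\tau^4 .$$

*If $\sigma=K\tau$, then also $n\ge\exp(\sqrt K/C)$.*

Thus the order in $D$ in Theorem 2.1(i) is optimal at every fixed positive noise level, and the factor depending on $K$ cannot be polynomial.

## 3 The Algorithmic Framework

Rescale so that $\tau=1$. The true model then belongs to $\mathcal C_D(K)$. Take $\kappa$ from Theorem 2.2, and let $F$ be a finite $\kappa/(8K)$-dense subset of $B_{2/\kappa}(0)$.

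The vectors $(\hat\rho(\xi))_{\xi\in F}$ form a bounded set. We can therefore fix a finite table of models in $\mathcal C_D(K)$ such that every model in the class is within $\kappa/8$ of a listed one, uniformly on $F$. For each listed model, store this vector and a finite $1/K$-dense subset of its manifold.

1. From the samples $X_1,\dots,X_n$, compute $\hat\rho_n(\xi)=\frac1n\sum_je^{i\xi\cdot X_j}$ for $\xi\in F$.
2. Find the entry of the table nearest to $\hat\rho_n$ in the maximum norm.
3. Return its stored set $\bar z$ and the nerve of the open balls of radius $1/2$ centred at the points of $\bar z$.

### 3.1 Remarks and Geometric Tools

This is a minimum distance estimator. The table is part of the description of the algorithm, and we do not count the cost of compiling it. The variant in (ii) first projects the data to a subspace of dimension at most $e^{K^C}$, so its tables depend only on $d$ and $K$.

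We use the following facts about a manifold of reach at least $\tau$.

* **(G1)** $|(I-P_x)(y-x)|\le|y-x|^2/(2\tau)$ for all $x,y\in M$. Conversely, this inequality implies reach at least $\tau$ [5, Theorem 4.18].
* **(G2)** The shape operator $A_u$ of a normal vector $u$ has norm at most $|u|/\tau$, and $\|P_x-P_y\|\le C|x-y|/\tau$ [13, Section 6]. The nearest point map $\pi$ is smooth in the open $\tau$-tube, with $d\pi_v=(I-A_{v-\pi v})^{-1}P_{\pi v}$.
* **(G3)** $\mathrm{vol}(M\cap B_r(x))\ge r^d/C$ for $x\in M$ and $r\le\tau$ [13, Lemma 5.3].
* **(G4)** If a finite set is at Hausdorff distance less than $\tau/10$ from $M$, the union of the open balls of radius $\tau/2$ about its points deformation retracts to $M$. This is a case of [14, Proposition 5.2], proved in [13].

In $\mathcal C_D(K)$ we have $\mathrm{vol}(M)\le K$. So for $r\le1$, (G3) shows that $r$-balls centred on $M$ have volume and $\mu$-measure $\gtrsim r^d$, and that $M$ has an $r$-net of size $\lesssim r^{-d}$.

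## 4 Analysis of the Noise

We prove Theorem 2.2 by contradiction. Until the end of Section 5.4, two models satisfy (2), the constant in the definition of $\kappa$ is sufficiently large, and there is a point

$$x_*\in M_1\quad\text{with}\quad\operatorname{dist}(x_*,M_2)>1/K.\tag{3}$$

### 4.1 Reducing the Ambient Dimension

**Lemma 4.1.** *Take a model in $\mathcal C_D(K)$, and let $\Pi$ be the orthogonal projection onto a subspace $V$. Suppose $|\Pi(x-y)|\ge\theta|x-y|$ for all $x,y\in M$, where $\theta>0$. Then $\Pi_*\rho$ is the law of a model in $\mathcal C_{\dim V}(K/\theta^2)$ with manifold $\Pi M$.*

PROOF: The hypothesis passes to tangent vectors, so $\Pi$ embeds $M$. The distance from $\Pi(y-x)$ to $\Pi T_x$ is at most $K|y-x|^2/2\le K|\Pi(y-x)|^2/(2\theta^2)$, and (G1) bounds the reach. Since $\Pi$ does not increase volume, $\Pi_*\mu\ge K^{-1}\mathrm{vol}$. The new covariance is $\sigma^2(I_V-\Pi Q_x\Pi)$. The matrix $\Pi P_x\Pi$ has range $\Pi T_x$ and nonzero eigenvalues in $[\theta^2,1]$, which gives the third condition. $\square$

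The next lemma is the usual random projection argument (compare [2]).

**Lemma 4.2.** *There is an orthogonal projection $\Pi$ of rank at most $4d+1$ such that $|\Pi v|\gtrsim|v|$ whenever $v$ is a chord of $M_1$, a chord of $M_2$, or of the form $x_*-y$ with $y\in M_2$.*

PROOF: Let $\mathcal S$ be the set of these vectors, normalized. For $t\le1/2$ it has a $t$-net of size $\lesssim t^{-4d}$. Indeed, for vectors longer than $t$ we approximate the endpoints within $t^2$. By (G1) and (G2), the direction of a shorter chord is within $K^Ct$ of a unit tangent vector at a point of a $t$-net. By (3), the direction of $x_*-y$ is $K^C$-Lipschitz in $y$. Rescaling $t$ by $K^C$ gives the assertion.

Let $V_0$ be the span of a $1/2$-net of $\mathcal S$. Then $\dim V_0\lesssim1$, and each vector of $\mathcal S$ projects to length at least $1/2$ in $V_0$. If $\dim V_0\le4d+1$ we are done.

Otherwise project onto a uniformly random $(4d+1)$-dimensional subspace of $V_0$. For each $v\in\mathcal S$,

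$$\mathbb P(|\Pi v|\le2t)\le\big(Ct\sqrt{\dim V_0}\big)^{4d+1}.$$

The sum of these probabilities over a $t$-net is $\lesssim t$, and so is less than $1$ for some $t\gtrsim1$. Hence some $\Pi$ has $|\Pi v|\ge t$ on all of $\mathcal S$. $\square$

Projection preserves (2). After replacing $K$ by $K^C$, we may therefore assume that both models lie in $\mathcal C_m(K)$ with $d<m\le4d+1$, and that (2) and (3) still hold.

### 4.2 Comparing the Variances

Let $Z$ be positive semidefinite and $c\in\mathbb R^m$. Averaging (2) over frequencies with law $\mathcal N(\xi,Z)$ gives

$$\Big|\int e^{-\frac12(v-c)\cdot Z(v-c)+i\xi\cdot(v-c)}\,d(\rho_1-\rho_2)(v)\Big|\le\kappa\big(1+|\xi|+\sqrt{\operatorname{tr}Z}\big).\tag{4}$$

**Lemma 4.3.** *We have $|\sigma_1^2-\sigma_2^2|\lesssim(\log(1/\kappa))^{-1/2}$ and $\sigma_1,\sigma_2\gtrsim1$.*

PROOF: Put $t=\sqrt{\log(1/\kappa)}$. For $k=1,2$ let

$$\Theta_k=\int e^{-(v_1-t)^2/2}d\rho_k(v)=\int(1+s_x)^{-1/2}\exp\Big(-\frac{(t-x_1)^2}{2(1+s_x)}\Big)d\mu_k(x),$$

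where $s_x=\sigma_k^2(1-e_1\cdot Q_xe_1)\le\sigma_k^2$. At a maximum of $x_1$ on $M_k$ we have $P_xe_1=0$. On the ball of radius $1/t$ about that point, $\sigma_k^2-s_x\lesssim t^{-2}$, and this ball has measure $\gtrsim t^{-d}$. Hence

$$\Big|\log\Theta_k+\frac{t^2}{2(1+\sigma_k^2)}\Big|\lesssim t.$$

In particular $\Theta_k\ge4e^{-t^2}=4\kappa$, while $|\Theta_1-\Theta_2|\le2\kappa$ by (4). The logarithms thus differ by at most $1$, and the first claim follows.

For the second claim let $h(v)=e^{-z|v-x_*|^2/2}$ with $z\ge1$. Then $\int h\,d\mu_1\gtrsim z^{-d/2}$ and $\int h\,d\mu_2\le e^{-z/(2K^2)}$. For a suitable $z=K^C$ the difference is $\gtrsim1$. As $h$ is $\sqrt z$-Lipschitz, $|\int h\,d(\rho_k-\mu_k)|\lesssim\sigma_k$. Now (4) gives $\sigma_1+\sigma_2+\kappa\gtrsim1$, and the first claim completes the proof. $\square$

### 4.3 Turning Normal Noise into Tangential Noise

The following proposition is the central step. The function $\Phi_k$ in it is the Fourier transform of a *positive* mixture of Gaussians supported on the affine *tangent* planes of $M_k-c$.

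**Proposition 4.1.** *Let $c\in B_K(0)$. For $k=1,2$ and $x\in M_k$ there are matrices $L_x,S_x$ and weights $w(x)>0$ with*

$$\operatorname{range}L_x\subset T_x,\qquad\|L_x\|\lesssim1,\qquad K^{-C}P_x\preceq S_x\preceq K^CP_x,\qquad|\log w(x)|\lesssim1,$$

*such that the functions*

$$\Phi_k(\xi)=\int w(x)\exp\Big(i\xi\cdot(I+L_x)(x-c)-\tfrac12\xi\cdot S_x\xi\Big)d\mu_k(x)$$

*have the following property. If $\Omega\ge1$ and $\log(1/\kappa)\ge e^{K^C}\Omega^6$, then $|\Phi_1-\Phi_2|\le1/\Omega$ on $B_\Omega(0)$.*

PROOF: For $z>0$ and $b\in i\mathbb R^m$, let $G_k(z,b)=\int e^{-z|v-c|^2/2+b\cdot(v-c)}d\rho_k(v)$. Write $y=x-c$, $\Sigma_x=\sigma_k^2(I-Q_x)$ and $H=I+z\Sigma_x$. Gaussian integration gives

$$G_k(z,b)=\int(\det H)^{-1/2}\exp\Big(\tfrac12b\cdot\Sigma_xH^{-1}b+b\cdot H^{-1}y-\tfrac z2\,y\cdot H^{-1}y\Big)d\mu_k(x),\tag{5}$$

where the dot product is bilinear. The matrix $\Sigma_x$ equals $\sigma_k^2$ on $N_x$, and its eigenvalues on $T_x$ lie in $[0,\sigma_k^2(1-1/K)]$. We continue (5) around the singularity $z=-1/\sigma_k^2$ to the point

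$$z_*=-\Big(1+\frac1{2K}\Big)\sigma_1^{-2}.$$

Put $\gamma=|\sigma_1^2-\sigma_2^2|$. By Lemma 4.3, $|z_*|\lesssim1$ and $|z_*|\gamma\le1/(4K)$. So at $z_*$ the eigenvalues of $H$ on $T_x$ lie in $[1/(4K),1]$, and its eigenvalue on $N_x$ is

$$\lambda_k=1+z_*\sigma_k^2\in\Big[-\frac3{4K},-\frac1{4K}\Big].$$

*The continuation.* Follow the polygonal path through $1,\ 1+i,\ z_*+i,\ z_*$. Along it, $|1+zs|\gtrsim1$ for every eigenvalue $s$ of every $\Sigma_x$. On the first and third legs this follows from the real part. On the second it follows from $|1+zs|\ge\operatorname{Im}z/|z|$.

The bound persists on discs of some radius $4\epsilon_0\gtrsim1$, with $4\epsilon_0<1$, centred on the path. Thus (5) continues holomorphically along these discs, and there $|G_k|\le\exp(K^C(1+|b|^2))$.

On the real diameter of the first disc, (4) bounds $G_1-G_2$. The two-constants theorem, applied in each half disc, gives a bound on the concentric disc of radius $2\epsilon_0$. Move the centre along the path in steps of at most $\epsilon_0$, each time applying the three circles theorem with radii $\epsilon_0,2\epsilon_0,4\epsilon_0$. Each step multiplies the exponent of $\kappa$ by $1/2$, and there are $\lesssim1$ steps. Therefore

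$$|G_1(z_*,b)-G_2(z_*,b)|\le\kappa^\theta\exp\big(K^C(1+|b|^2)\big),\qquad\theta=e^{-K^C}.\tag{6}$$

*The value at $z_*$.* Each number $1+zs$ stays in the closed upper half plane along the path. So the continued value of $(\det H)^{-1/2}$ is $(-i)^{m-d}|\det H|^{-1/2}$, with the same phase for all $x$. With $H$ evaluated at $z_*$, set

$$w=|\det H|^{-1/2}e^{-z_*y\cdot H^{-1}y/2},\qquad L_x=\lambda_kH^{-1}-I,\qquad S_x=\lambda_k^2\Sigma_xH^{-1}-\lambda_k\sigma_k^2I.$$

Both matrices are symmetric and vanish on $N_x$. On $T_x$ we have $S_x\succeq|\lambda_k|\sigma_k^2I$, because $\lambda_k<0$. All the stated bounds follow, and (5) becomes

$$G_k(z_*,i\lambda_k\xi)=(-i)^{m-d}\,e^{|\lambda_k|\sigma_k^2|\xi|^2/2}\,\Phi_k(\xi).$$

*The comparison.* Let $|\xi|\le\Omega$ and $\xi'=(\lambda_1/\lambda_2)\xi$. By (6),

$$|\Phi_1(\xi)-e^\beta\Phi_2(\xi')|\le\kappa^\theta e^{K^C\Omega^2},\qquad|\beta|\lesssim\gamma\Omega^2,\qquad|\xi-\xi'|\lesssim\gamma\Omega.$$

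Both $\Phi_2$ and its gradient are bounded by $e^{K^C}$. If $\log(1/\kappa)\ge e^{K^{C_1}}\Omega^6$, Lemma 4.3 gives $\gamma\lesssim e^{-K^{C_1}/2}\Omega^{-3}$. For $C_1=C_1(d)$ large enough, the errors total at most $1/\Omega$. $\square$

## 5 Analysis of the Critical Points

At a large frequency $\xi$, only points where $\xi$ is almost normal contribute to $\Phi_k(\xi)$. We use this to match the critical points of most height functions on $M_1$ and $M_2$. Those critical points can miss the flat parts of a manifold, so a topological argument is needed afterwards. Its principle comes from Fu's uniqueness theorem for normal cycles [9] and Schapira's inversion formula [16]. We prove the version we need.

Let $\mathbf M$ be the disjoint union of $M_1$ and $M_2$. Put $R=2K(m+1)$ and $\mathcal B=B_R(0)\subset\mathbb R^m$. For $0\le j\le m$, let $I_j$ be the projection onto the first $j$ coordinates, and define

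$$f_q(x)=q\cdot x-\tfrac12\,x\cdot I_jx.$$

These are height functions for $j=0$, and are equivalent to squared distance functions for $j=m$. Call $x\in\mathbf M$ *$r$-critical* for $q$ if $|P_x(q-I_jx)|\le r$.

### 5.1 A Separation Lemma

**Lemma 5.1.** *Fix $j$, and let $0<r\le1$ and $0<\epsilon\le1/2$. Each of the following holds for all $q\in\mathcal B$ outside a set of measure $\lesssim\epsilon$.*

*(a) The $r$-critical points fall into at most $1/\epsilon$ groups of diameter at most $2r$, on each of which $f_q$ varies by $\lesssim r^2$.*

*(b) If $x,y\in\mathbf M$ are $\epsilon^4$-critical and $|f_q(x)-f_q(y)|\le\epsilon^8$, then $|x-y|\le\epsilon$.*

PROOF: Cover $\mathcal B$ by the cubes of a grid of side $r$ that meet it. For one cube, let $Z$ be the set of points that are $r$-critical for some $q$ in it. Choose maximal $r$-separated subsets of $Z\cap M_1$ and $Z\cap M_2$. Call their points representatives, and let $N$ be their total number.

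The map $(q,x)\mapsto P_x(q-I_jx)$ is $K^C$-Lipschitz on each manifold. So for every $q$ in the cube,

$$Nr^d\lesssim\mathrm{vol}\{x\in\mathbf M:\ |P_x(q-I_jx)|\le K^Cr\}.$$

For fixed $x$, the inequality in braces holds on a subset of the cubes of total measure $\lesssim r^d$. Hence $\int N\,dq\lesssim1$. Discard the cubes with $N>1/\epsilon$, which have measure $\lesssim\epsilon$.

Assign to each $x\in Z$ a representative $x'$ on the same manifold with $|x-x'|\le r$. For $q$ in the cube,

$$f_q(x)-f_q(x')=(q-I_jx')\cdot(x-x')-\tfrac12(x-x')\cdot I_j(x-x').$$

The tangential part of $q-I_jx'$ has length $\lesssim r$, and the normal part of $x-x'$ has length $\lesssim r^2$. So $|f_q(x)-f_q(x')|\lesssim r^2$. This proves (a).

For (b), take $r=\epsilon^4$. A violation gives representatives $x',y'$ with $|x'-y'|\ge\epsilon/2$ and $|f_q(x')-f_q(y')|\lesssim r^2$. This difference is affine in $q$, with gradient $x'-y'$. Each pair thus excludes a fraction $\lesssim r/\epsilon$ of the cube, and there are at most $\epsilon^{-2}$ pairs. $\square$

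### 5.2 Matching the Critical Points

Fix an integer $\ell\ge K^C$, with $C$ large enough for the estimates below. No implied constant depends on $\ell$. Assume

$$\log(1/\kappa)\ge e^{7\ell^2},\tag{7}$$

so that Proposition 4.1 applies with $\Omega=e^{\ell^2}$. Put $\eta=\ell^{-2\ell}$.

**Lemma 5.2.** *Let $j=0$. For all $q\in\mathcal B$ outside a set of measure $\lesssim1/\ell$, every critical point on either manifold is within $\eta$ of an $\eta$-critical point on the other.*

PROOF: Put $r=\eta^8$. Discard the exceptional sets of Lemma 5.1(a), with this $r$ and $\epsilon=1/\ell$, and of Lemma 5.1(b), with $\epsilon=\eta$. Let $c$ be a critical point, say on $M_1$; the other case is identical. Let $Z$ be the set of $r$-critical points $x\in\mathbf M$ with $|q\cdot(x-c)|\le r$. By (b), $Z\subset B_\eta(c)$. It suffices to show that $Z$ meets $M_2$, so suppose it does not.

*Choice of a scale.* By (a), the values of $|q\cdot(x-c)|$ on $Z$ lie in $\ell$ intervals of length $\lesssim r^2=\ell^{-32\ell}$. Consider the $\ell+1$ windows

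$$[\,t/(2\ell^2),\ 2\ell^2t\,],\qquad t=r\ell^{-6p},\quad p=1,\dots,\ell+1.$$

They are separated by gaps longer than $\ell^{-23\ell}$, so each interval meets at most one window. Fix $t$ whose window contains none of the values.

*A test at that scale.* Apply Proposition 4.1 with centre $c$. Let $Y$ be a standard normal variable and $\xi=(\ell^2+Y)q/t$. Put

$$\alpha=q\cdot(I+L_x)(x-c)/t,\qquad\beta=q\cdot S_xq/t^2.$$

Gaussian integration gives $\mathbb E\,\Phi_k(\xi)=\int w(x)E(x)\,d\mu_k(x)$, where

$$E(x)=(1+\beta)^{-1/2}\exp\Big(\frac{2i\ell^2\alpha-\alpha^2-\ell^4\beta}{2(1+\beta)}\Big).$$

If $\beta\ge1$ or $|\alpha|\ge\ell^2$, then $|E(x)|\le e^{-\ell^4/4}$.

Otherwise $|P_xq|\lesssim t$, and hence $|q\cdot L_x(x-c)|\lesssim t|x-c|$. It follows that $|q\cdot(x-c)|\le2\ell^2t$ and $x\in Z$. Consequently $x\in M_1$, $|x-c|\le\eta$, and $|q\cdot(x-c)|<t/(2\ell^2)$ by the choice of $t$. This gives $|\alpha|\le\ell^{-2}$, so $\operatorname{Re}E(x)\ge0$.

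Finally, on $M_1\cap B_{t\ell^{-3}}(c)$ we have $|\alpha|\lesssim\ell^{-3}$ and $\beta\lesssim\ell^{-6}$, so $\operatorname{Re}E(x)\ge1/2$. Since $t\ell^{-3}\ge\ell^{-23\ell}$, these three cases give

$$\operatorname{Re}\mathbb E(\Phi_1-\Phi_2)(\xi)\ \ge\ e^{-K^C}\ell^{-23d\ell}-e^{K^C-\ell^4/4}\ \ge\ \ell^{-25d\ell}.$$

But $|\xi|\le\Omega$ unless $|Y|>\ell^2$. By Proposition 4.1 the left side is at most $e^{-\ell^2}+e^{K^C-\ell^4/2}$, a contradiction. $\square$

### 5.3 Counting with Signs

Let $\Lambda_k=\{(x,u):x\in M_k,\ u\in N_x\}$. The normal connection identifies its tangent space with $T_x\oplus N_x=\mathbb R^m$. This orients $\Lambda_k$ and gives it the volume $d\mathrm{vol}(x)\,du$. In this frame, $dx(v,\nu)=v$ and $du(v,\nu)=\nu-A_uv$. Both differentials have norm $\lesssim1$ where $|u|\lesssim1$.

The fibre of the map $q=u+I_jx$ over a point $q$ is the set of critical points of $f_q$ on $M_k$. The Jacobian of this map is

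$$\det\big((P_xI_j-A_u)|_{T_x}\big)=\det(-\operatorname{Hess}f_q).$$

By Sard's theorem, $f_q$ is a Morse function for almost every $q$. By the area formula, the number $\#(q)$ of its critical points on $\mathbf M$ satisfies

$$\int_{\mathcal B}\#(q)\,dq\lesssim1.\tag{8}$$

For a function $\phi(q,x)$ on $\mathbb R^m\times B_K(0)$, define

$$\Gamma_j\phi(q)=\sum_{x\in\operatorname{crit}(f_q|M_1)}\pm\phi(q,x)\ -\sum_{x\in\operatorname{crit}(f_q|M_2)}\pm\phi(q,x),$$

where each sign is that of the Jacobian. Write $\int_\Lambda=\int_{\Lambda_1}-\int_{\Lambda_2}$ and $dq=dq_1\wedge\dots\wedge dq_m$. Then $\int\Gamma_j\phi\,dq=\int_\Lambda\phi\,dq$ for smooth compactly supported $\phi$.

Call $\phi$ *$j$-admissible* if it is smooth, $|\phi|\le1$, $|\nabla\phi|\le1$, and $\phi=0$ for $|q|\ge R_j:=2K(m+1-j)$. Let

$$\Delta_j=\sup\Big\{\Big|\int\Gamma_j\phi\,dq\Big|:\ \phi\text{ is }j\text{-admissible}\Big\}.$$

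A small set of directions may carry very many critical points. The next lemma shows that their signs nearly cancel.

**Lemma 5.3.** *If $\phi$ is $j$-admissible and $E\subset\mathbb R^m$ is measurable, then $\int_E|\Gamma_j\phi|\,dq\lesssim|E|^{1/m}$.*

PROOF: Let $\omega_p=(-1)^{p-1}\bigwedge_{p'\ne p}dq_{p'}$, so that $dq_p\wedge\omega_p=dq$. For a test function $\zeta(q)$, Stokes' theorem gives

$$\Big|\int\partial_p\zeta\ \Gamma_j\phi\,dq\Big|=\Big|\int_\Lambda\phi\,d\zeta\wedge\omega_p\Big|=\Big|\int_\Lambda\zeta\,d\phi\wedge\omega_p\Big|\lesssim\sup|\zeta|.$$

So the compactly supported function $\Gamma_j\phi$ has total variation $\lesssim1$. By the Sobolev inequality its $L^{m/(m-1)}$ norm is $\lesssim1$. Hölder's inequality finishes the proof. $\square$

**Lemma 5.4.** $\Delta_0\lesssim\ell^{-1/m}$.

PROOF: For $x\in M_1$ let

$$g(x)=\min_{y\in M_2}\big(|x-y|+\|P_x-P_y\|\big),$$

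and define $g$ symmetrically on $M_2$. It is $K^C$-Lipschitz on each manifold. The sets $\{t/2\le g\le2t\}$, for $t=\ell^{-2},\dots,\ell^{-\ell-1}$, are disjoint. Fix $t$ for which this set, say $W$, has volume at most $2K/\ell$.

Let $\pi$ be the nearest point map onto $M_2$, and let $U=\{x\in M_1:g(x)<t\}$. By (G2), on $U$ we have

$$|\pi x-x|+\|P_{\pi x}-P_x\|+\|(d\pi_x-I)|_{T_x}\|\le K^{C_0}t$$

for some $C_0=C_0(d)$. So $\pi:U\to M_2$ is a local diffeomorphism. It is also injective. Indeed, if $\pi x=\pi x'$, then $|x-x'|\le2t$ and $P_{\pi x}(x-x')=0$, and (G1) gives $|x-x'|\lesssim t|x-x'|$. Put $r=2RK^{C_0}t$. Then

$$|\nabla(f_q\circ\pi)-\nabla f_q|\le r/2\quad\text{on }U,\text{ for }q\in\mathcal B.\tag{9}$$

*Exceptional directions.* Discard those $q$ for which $f_q$ is not Morse. Discard also the exceptional sets of Lemma 5.2 and of Lemma 5.1(a), the latter with this $r$ and $\epsilon=1/\ell$. After a further set of measure $\lesssim1/\ell$ is removed, the following hold.

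1. *No $r$-critical point has $g=t$.* Around such a point there is a ball of radius $\gtrsim t$ that lies in $W$ and consists of $2r$-critical points. Thus $\mathrm{vol}\{x\in W:|P_xq|\le2r\}\gtrsim t^d$. The integral of this volume over $q\in\mathcal B$ is $\lesssim t^d\,\mathrm{vol}(W)$. So these $q$ have measure $\lesssim1/\ell$.

2. *Every critical point has $g<t/\ell$.* Suppose $x\in M_1$ is critical and $g(x)\ge t/\ell$. Lemma 5.2 gives $|x-\pi x|\le\eta$ and $|P_{\pi x}q|\lesssim\eta$. The restriction of $P_{\pi x}$ to $N_x$ has norm $\|P_{\pi x}-P_x\|\ge t/(2\ell)$. Hence $q$ lies in a slab of $N_x$ that is determined by $x$ and has width $\lesssim\eta\ell/t\le1/\ell$. These pairs $(x,q)$ have volume $\lesssim1/\ell$ in $\Lambda_1$, so their image in $\mathcal B$ has measure $\lesssim1/\ell$. The same argument applies to $M_2$.

*Comparison of the signs.* Fix one of the remaining $q$, and let $O$ be a component of $\{x\in M_1:|P_xq|<r\}$. It is connected and covered by $\ell$ sets of diameter at most $2r$, so its diameter is at most $2\ell r\lesssim1/\ell$. By property 1, $\overline O$ is either contained in $U$ or disjoint from $U$. Call $O$ *near* in the first case. By property 2, all critical points on $M_1$ lie in near components.

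Every critical point $y\in M_2$ is the image under $\pi$ of a point in a near component. To see this, put $t'=t/\ell$ and choose $x'\in M_1$ with $|x'-y|+\|P_{x'}-P_y\|<t'$. Minimize $|P_y(x-y)|$ over $x\in M_1\cap B_{4t'}(x')$. The value at $x'$ is less than $t'$, and by (G1) the values on the boundary are at least $2t'$. So the minimum is interior, and there $P_xP_y(x-y)=0$. As $\|P_x-P_y\|<1$, this forces $P_y(x-y)=0$, and so $\pi x=y$. Moreover $g(x)\lesssim t'$, so $x\in U$. By (9), $|P_xq|\le r/2$, as required.

On the boundary of a near component $O$ we have $|\nabla f_q|=r$. By (9), the linear homotopy from $-\nabla f_q$ to $-\nabla(f_q\circ\pi)$ has no zero there. The two fields therefore have the same sum of indices in $O$. In other words, the signed numbers of critical points in $O\subset M_1$ and in $\pi O\subset M_2$ agree.

For admissible $\phi$, the function $\phi(q,\cdot)$ varies by $\lesssim1/\ell$ on $O\cup\pi O$. Hence $|\Gamma_0\phi(q)|\lesssim\#(q)/\ell$. Integrate using (8), and apply Lemma 5.3 to the discarded set. $\square$

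### 5.4 From Height Functions to Distance Functions

**Lemma 5.5.** *For $1\le j\le m$ and $0<\epsilon\le1/2$, we have $\Delta_j\lesssim\epsilon^{1/m}+\epsilon^{-16}\Delta_{j-1}$.*

PROOF: Let $\phi$ be $j$-admissible. We first replace it by a function of $q$ and the critical *value*.

Let $\mathcal G\subset\mathcal B$ be the set on which Lemma 5.1(b) holds, and put $t=\epsilon^8/(6K)$. Call $(q,x)$ *good* if $x$ is critical for $q$ and $\operatorname{dist}(q,\mathcal G)\le t$. Suppose two good pairs have images $(q,f_q(x))$ and $(q',f_{q'}(x'))$ within $t$ of each other. Choose $q''\in\mathcal G$ within $2t$ of $q$. Both $x$ and $x'$ are $3t$-critical for $q''$, and $|f_{q''}(x)-f_{q''}(x')|\le\epsilon^8$. So $|x-x'|\le\epsilon$, and the two values of $\phi$ differ by at most $2\epsilon$.

Take a smooth partition of unity $(\theta_\alpha)$ on $\mathbb R^{m+1}$ with bounded overlap, supports of diameter at most $t$, and $C^2$ norms $\lesssim t^{-2}$. Let $c_\alpha$ be the value of $\phi$ at some good pair whose image lies in the support of $\theta_\alpha$, or $0$ if there is none. Take a smooth $\chi(q)\in[0,1]$, with $C^2$ norm $\lesssim t^{-2}$, that equals $1$ on $\mathcal G$ and vanishes outside its $t$-neighbourhood. Set $\psi=\chi\sum_\alpha c_\alpha\theta_\alpha$.

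Then $\|\psi\|_{C^2}\lesssim\epsilon^{-16}$, and $\psi=0$ for $|q|\ge R_j+1$. At every critical pair,

$$|\psi(q,f_q(x))-\chi(q)\phi(q,x)|\le2\epsilon .$$

By (8), and by Lemma 5.3 with $E=\mathcal B\setminus\mathcal G$,

$$\Big|\int_\Lambda\phi\,dq-\int_\Lambda\psi(q,f_q(x))\,dq\Big|\lesssim\epsilon^{1/m}.\tag{10}$$

Next we pass from $j$ to $j-1$. On $\Lambda$ put $p=u+I_{j-1}x$ and $h=p\cdot x-\frac12x\cdot I_{j-1}x$. Since $u\cdot dx=0$ there,

$$dh=\sum_ax_a\,dp_a,\qquad q=p+x_je_j,\qquad f_q(x)=h+\tfrac12x_j^2,\qquad dq=dp+dx_j\wedge\omega_j,$$

where $dp=dp_1\wedge\dots\wedge dp_m$. Define

$$\Psi(p,h,s)=\int_0^s\psi\big(p+ve_j,\ h+\tfrac12v^2\big)\,dv.$$

The form $\Psi(p,h,x_j)\,\omega_j$ has compact support on $\Lambda$. Its exterior derivative is

$$(\Psi_{p_j}+x_j\Psi_h)\,dp+\psi(q,f_q(x))\,dx_j\wedge\omega_j .$$

By Stokes' theorem,

$$\int_\Lambda\psi(q,f_q(x))\,dq=\int_\Lambda\Big(\psi\big(p+x_je_j,\ h+\tfrac12x_j^2\big)-\Psi_{p_j}-x_j\Psi_h\Big)\,dp.$$

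As a function of $(p,x)$, the last integrand has $C^1$ norm $\lesssim\epsilon^{-16}$. It vanishes for $|p|\ge R_j+1+K$, and hence for $|p|\ge R_{j-1}$. The integral therefore has absolute value $\lesssim\epsilon^{-16}\Delta_{j-1}$. Combine this with (10). $\square$

PROOF OF THEOREM 2.2: If $\Delta_{j-1}\lesssim\ell^{-c}$, then Lemma 5.5 with $\epsilon=\ell^{-c/17}$ gives $\Delta_j\lesssim\ell^{-c/(17m)}$. Starting from Lemma 5.4, we obtain $\Delta_m\lesssim\ell^{-1/C}$.

Now take a smooth $\zeta$ with values in $[0,1]$ that is supported in $B_{1/(2K)}(0)$, equals $1$ on $B_{1/(4K)}(0)$, and has $|\nabla\zeta|\lesssim1$. Let $\phi(q,x)=\zeta(x-x_*)\zeta(q-x)$. Then $K^{-C}\phi$ is $m$-admissible. For $j=m$ we have $q=x+u$.

By (3), $\phi$ vanishes on $\Lambda_2$. On its support in $\Lambda_1$, the Jacobian is $\det(I-A_u)\ge2^{-d}$. So (G3) gives $\Delta_m\gtrsim1$.

The two bounds contradict each other for $\ell=\lceil K^C\rceil$ with $C$ large. For this $\ell$, assumption (7) holds once the constant in the definition of $\kappa$ is large enough. Hence no point satisfies (3), and the same is true with the models exchanged. $\square$

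### 5.5 Putting the Pieces Together

We return to $\mathbb R^D$ and the original $K$, with $\tau=1$.

PROOF OF THEOREM 2.1(i): We have $\mathbb E|X|^2\le K^2+D\sigma^2$. Apply symmetrization and the contraction principle to the $1$-Lipschitz functions $\sin$ and $1-\cos$, and then the bounded differences inequality [3]. With probability at least $1-\delta$,

$$\sup_{|\xi|\le2/\kappa}|\hat\rho_n(\xi)-\hat\rho(\xi)|\le\frac C\kappa\sqrt{\frac{K^2+D\sigma^2}n}+\sqrt{\frac{2\log(1/\delta)}n}.$$

For the stated $n$, this is at most $\kappa/8$. The characteristic function of the selected model is then within $3\kappa/8$ of $\hat\rho$ on $F$.

Both characteristic functions are $2K$-Lipschitz, so they differ by at most $\kappa$ on $B_{2/\kappa}(0)$. Outside that ball (2) is trivial. By Theorem 2.2, $\bar z$ is within Hausdorff distance $2/K<1/10$ of $M$. Now (G4) and the nerve theorem finish the proof. $\square$

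For part (ii) we locate a subspace from moment tensors, following the approach of Vempala and Xiao [17] to non-Gaussian component analysis. The use of Gaussian tails to see the extent of $M$ in a given direction comes from [8].

**Lemma 5.6.** *With $D^{K^C}\log(2/\delta)$ samples and operations one can find, with probability at least $1-\delta/2$, a subspace $V$ of dimension at most $e^{K^C}$ such that every point of $M$ is within $1/K$ of $V$.*

PROOF: Define symmetric tensors $H_j$ by

$$e^{-\sigma^2|\xi|^2/2}\,\mathbb Ee^{\xi\cdot X}=\int e^{\xi\cdot x-\sigma^2|P_x\xi|^2/2}d\mu(x)=\sum_{j\ge0}\langle H_j,\xi^{\otimes j}\rangle.\tag{11}$$

Their Hilbert–Schmidt norms satisfy $\sum_j\|H_j\|s^j\le\exp(Ks+\sqrt d\,K^2s^2/2)$ for $s>0$.

Let $u$ be a unit vector with $\max_Mu\cdot x\ge1/K$. Restricting the integral to the ball of radius $1/t$ about a maximizer shows that (11) at $\xi=tu$ is at least $e^{t/K-K^C}t^{-d}$. Fix $1\le t\lesssim1$ so that this is at least $3$. By the norm bound at $s=2t$, there is $J\lesssim1$ with $\sum_{j>J}\|H_j\|t^j\le1$. Since $H_0=1$, the linear map $\mathsf Hu=(H_j(u,\cdot))_{1\le j\le J}$ satisfies

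$$|\mathsf Hu|\ge\gamma:=1/(Jt^J)\ge e^{-K^C}$$

for every such $u$. Its Hilbert–Schmidt norm is at most $e^{K^C}$.

To estimate $\mathsf H$, replace $\sigma^2$ on the left of (11) by $\mathbb E|X|^2/D$. This multiplies (11) by $e^{\beta|\xi|^2/2}$ with $|\beta|\lesssim1/D$, and $\beta I$ has Hilbert–Schmidt norm $\lesssim D^{-1/2}$. So $\mathsf H$ changes by at most $\gamma/6$ if $D\ge e^{K^C}$. For smaller $D$, take $V=\mathbb R^D$.

The entries of the modified map are fixed polynomials, of degree at most $J$, in the moments of $X$ of order at most $J$. There are at most $D^{K^C}$ such moments, and the corresponding monomials have second moments at most $e^{K^C}$. Medians of means estimate them all to accuracy $D^{-K^C}$ within the stated cost. This yields $\hat{\mathsf H}$ within $\gamma/3$ of $\mathsf H$ in Hilbert–Schmidt norm.

Let $V$ be spanned by the right singular vectors of $\hat{\mathsf H}$ with singular value at least $\gamma/2$. Then $\dim V\le4\|\hat{\mathsf H}\|^2/\gamma^2\le e^{K^C}$. Every unit vector $u\perp V$ has $|\mathsf Hu|<\gamma$, and therefore $u\cdot x<1/K$ on $M$. $\square$

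PROOF OF THEOREM 2.1(ii): Let $\Pi$ be the projection onto $V$, and let $\Pi^\perp=I-\Pi$. Following the geodesic with unit initial velocity $v$ for time $s$ gives $s|\Pi^\perp v|\le2/K+s^2/2$. Hence $|\Pi^\perp v|\le2/\sqrt K$.

If $x,y\in M$ and $|x-y|\le4/K$, this bound and (G1) give $|\Pi^\perp(x-y)|\le|x-y|/2$, because $K\ge40$. For longer chords the same inequality follows from $|\Pi^\perp(x-y)|\le2/K$.

By Lemma 4.1, fresh samples projected to $V$ follow a model in $\mathcal C_{\dim V}(4K)$. The Hausdorff bound in part (i) was proved for this whole class. Running the algorithm in $V$ with parameter $4K$ therefore gives, with probability at least $1-\delta/2$, a set within $1/(2K)$ of $\Pi M$. This set is within $2/K$ of $M$, and (G4) applies. Apart from the projections, this stage costs $\log(2/\delta)$ times a function of $d$ and $K$. $\square$

## 6 Lower Bounds

We use two standard devices for Gaussian mixtures: a second moment computation and moment matching.

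PROOF OF THEOREM 2.3: Let $\tau=1$ and $k=D-d-1$. Consider $M=S^d\times A$, where $S^d\subset\mathbb R^{d+1}$ is the unit sphere and $A\subset\mathbb R^k$ is a finite set with mutual distances at least $2$. This manifold has reach $1$ and $|A|$ components. Take $\mu$ to be the product of the uniform measure and a measure $\nu$ on $A$. The law of the data is then the product of a fixed law on $\mathbb R^{d+1}$ and $\nu*\mathcal N(0,\sigma^2I)$. Success with probability $3/4$ requires total variation distance at least $1/2$ between the sample laws under two alternatives with different $|A|$.

First compare $A=\{0\}$ with $A=\{\pm v\}$, where the weights are equal and $v$ is uniform in $\{\pm k^{-1/2}\}^k$. Let $v'$ be an independent copy of $v$. If $n\le k\sigma^4/2$, the chi-square divergence between the two sample laws satisfies

$$1+\chi^2=\mathbb E\cosh^n\Big(\frac{v\cdot v'}{\sigma^2}\Big)\le\mathbb E\exp\Big(\frac{n(v\cdot v')^2}{2\sigma^4}\Big)\le\Big(1-\frac n{k\sigma^4}\Big)^{-1/2}\le\sqrt2 .$$

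The total variation distance is then less than $1/2$. This proves the first bound.

Now let $\sigma=K$ and $L=\lfloor\sqrt K/C\rfloor$. Put weight $1/(2L+1)$ on each point $2je_1$ with $|j|\le L$. For the second measure, multiply these weights by

$$1-(-1)^j\binom{2L}{L+j}\Big/\binom{2L}{L}.$$

The total mass remains $1$. The factor is $0$ at $j=0$ and at least $1/(L+1)$ elsewhere. So the two manifolds have $2L+1$ and $2L$ components, and for suitable $C$ both satisfy the hypotheses of Theorem 2.1.

In the direction $e_1$, the two mixture densities differ by a $2L$-th difference, with step $2$, of the $\mathcal N(0,\sigma^2)$ density $\varphi$, divided by $(2L+1)\binom{2L}L\ge4^L$. Their $L^1$ distance is thus at most

$$\|\varphi^{(2L)}\|_1\le\sqrt{(2L)!}\,\sigma^{-2L}\le K^{-L}.$$

Hence $n\ge K^L$, which gives the second bound. $\square$

## 7 Conclusions

In the model of Niyogi, Smale and Weinberger, no level of noise destroys the information about the manifold. The distribution of the data determines the manifold stably, with a modulus independent of the ambient dimension. The homotopy type can be learned from a sample linear in that dimension, and this order is optimal. Two quantitative questions remain open. Our upper bound is doubly exponential in $K$, while the lower bound is singly exponential. We also do not know whether polynomial running time and a sample linear in $D$ can be achieved together.
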